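# Exact Flocking with High Probability under Unending Gaussian Process Learning of Velocity-Dependent Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rigidity-based flocking, no nominal feedback acts on the mean velocity, which therefore integrates the errors of a learned model. With noisy data this velocity diverges even for a learner that knows the disturbance to be constant. We prove that decentralized Gaussian process (GP) learning can instead make it converge. Each agent has an unknown smooth velocity-dependent force, observes it continuously in white noise, and updates its own Matérn-based GP forever. We treat gradient forces under a growth condition, with a curl-free kernel, and arbitrary smooth forces, with a sufficiently strong restoring prior mean. For initial shapes near the target and a large fixed alignment gain, the following holds with any prescribed probability below one. The distance errors vanish and all velocities converge to one constant, at rate $\sqrt{\log\log t/t}$. The distance errors obey an exact logarithm law. All agents learn the correct force at the final velocity but a wrong Jacobian, and this common error holds the velocity in place.

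## I. Introduction

A flock stays together, keeps its spacing and travels with a common velocity. Reynolds expressed this behavior through local rules [1]. For double integrators on a rigid graph, velocity alignment and distance-based potentials realize these rules: the agents converge locally to the desired shape and to a constant common velocity [2], [3].

Gamonal, Beckers, Pappas and Colombo [4] added unknown forces to this model and compensated them with one online GP per agent. Their theorem states a probabilistic ultimate bound on the distance errors and the velocity disagreement. It assumes that learning stops in finite time, and it applies on a given compact set. The mean velocity is treated there as constant, which model errors make false. This leaves open whether a flock that keeps learning from noisy data ever settles.

Related GP-based multi-agent controllers also provide ultimate bounds [5]–[7]. For single systems, vanishing errors are known for noise-free data [8] and for noise-free kernel adaptive laws [9], and prescribed accuracy can be reached by episodic learning [10]. In these results the nominal feedback stabilizes the error that is shown to become small. The mean velocity of a flock has no such feedback. It integrates the prediction errors, and errors of the statistical size $t^{-1/2}$ are not integrable. Section V-C shows that divergence really occurs.

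This article proves that a sufficiently flexible GP supplies the missing feedback through its own error. We use the control law of [4] with an adjustable alignment gain and continuous observations, for smooth forces that depend on velocity only. Theorem 1 gives exact flocking with high probability, for large gain and initial shapes near the target. It covers gradient forces under a growth condition, and general forces with a restoring prior mean. Learning never stops, no bound on a kernel norm is needed, and boundedness of the velocities is a conclusion. We know of no earlier convergence result for the mean velocity under unending noisy GP learning.

The mechanism has parametric precedents. Incomplete learning under certainty equivalence appears in [11], and convergence to wrong parameters with correct control appears in [12]. The closest precedent is the example of Lai and Wei [13], where a design that follows the averaged noise makes a least squares slope inconsistent. We also use the Bayesian embedding of Sternby and Kumar [14], [15]. That method gives statements for almost every system. Here a dissipation estimate makes the Bayesian law equivalent to the law of one fixed system.

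Section II describes the network and Section III the learning model. Section IV states and proves the theorem, and Section V gives examples.

**Notation:** $|\cdot|$ is the Euclidean or Frobenius norm, $\Omega_r$ is the closed ball of radius $r\ge1$ about the origin, and $\ell=\log t$. A bar denotes the average over the agents, except in $\bar\sigma$ below. A matrix is *hyperbolic* if no eigenvalue is purely imaginary or zero, and *positively stable* if all eigenvalues have positive real part. Positive constants $c,C$ may change from line to line.

## II. Agents in a rigid network

Let $d\in\{2,3\}$ and consider $n\ge d+1$ agents with positions $q_i$ and velocities $v_i$ in $\mathbb R^d$. They interact over a connected undirected graph with neighbor sets $\mathcal N_i$, Laplacian $L$ and algebraic connectivity $\lambda_2>0$. Put $\mathcal L=L\otimes I_d$. For an edge $ij$ with desired length $d_{ij}$, let $e_{ij}=|q_i-q_j|^2-d_{ij}^2$. The potential $V=\frac14|e|^2$ has gradient $\nabla V=R^\top e$, where $R$ is the rigidity matrix. We write
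$$x=\bar v,\qquad \delta_i=v_i-x,\qquad p_i=q_i-\bar q .$$

**Assumption 1.** The desired lengths come from an infinitesimally and minimally rigid target framework.

Among centered configurations, let $\mathcal U$ be the component of $\{V<V_0\}$ that contains the target. We fix $V_0>0$ so small that $R$ has full row rank on the compact closure of $\mathcal U$, and all zeros of $V$ there are congruent to the target. Then
$$cV\le|\nabla V|^2\le CV\quad\text{on }\mathcal U. \tag{1}$$

## III. Modeling unending learning with Gaussian processes

The agents obey $\dot q_i=v_i$ and $\dot v_i=u_i+f_i(v_i)$ with unknown $f_i$. Agent $i$ has a prior mean $\hat f_i$ and observes the residual $\rho_i=f_i-\hat f_i$ through
$$dY_i=\rho_i(v_i)\,dt+\sigma\,dW_i .$$
Here $\sigma>0$ and the $W_i$ are independent standard Brownian motions in $\mathbb R^d$. This is the continuous-time counterpart of the noisy acceleration samples in [4]. The $f_i$ are deterministic. We put $\bar\sigma=\sigma/\sqrt n$.

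**Assumption 2.** The fields $f_i,\hat f_i$ are $C^\infty$. The scalar kernel $k$ is an isotropic Matérn kernel of smoothness $\nu>5$. All agents use the same matrix kernel $K$, of one of two types:

- **(K1)** $K=kI_d$.
- **(K2)** $K(y,y')=\nabla_y\nabla_{y'}^\top k(y,y')$, the curl-free kernel. In this case every $\rho_i$ is assumed to be a gradient.

Let $\mathbb M$ be the space of all $d\times d$ matrices in case (K1), and of symmetric ones in case (K2). Let $\Pi$ be the orthogonal projection onto $\mathbb M$. Denote by $(\mathcal H,\|\cdot\|)$ the reproducing kernel Hilbert space of $K$, and define $\Phi(y):\mathbb R^d\to\mathcal H$ by $\Phi(y)^*\psi=\psi(y)$.

The space of $k$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ [16]. This gives the three facts that we need.

- **(F1)** $\|\psi\|_{C^3}\le C\|\psi\|$, and $\Phi(y)^*\Phi(y)$ is a fixed positive multiple of $I_d$.
- **(F2)** On any ball, each $\rho_i$ and each affine field $a_0+Ay$ with $A\in\mathbb M$ agrees with an element of $\mathcal H$.
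- **(F3)** Restriction from $\mathcal H$ to $\mathcal X_r=H^4(\Omega_r;\mathbb R^d)\subset C^2$ is Hilbert–Schmidt. In case (K2), the map from a field to its potential in $H^2(\Omega_r)\subset C^0$ has squared Hilbert–Schmidt norm $Cr^d$. The constant of this last embedding is uniform in $r\ge1$.

For (F3), the squared norms are integrals over $\Omega_r$ of the constant variances of derivatives of the scalar GP, of order at most five.

Put $\Gamma_i=\int_0^t\Phi(v_i)\Phi(v_i)^*ds$ and $\Sigma_i=(\sigma^2I+\Gamma_i)^{-1}$. The GP posterior mean is
$$\mu_{i,t}=\Sigma_i(t)\int_0^t\Phi(v_i)\,dY_i . \tag{2}$$
The control law is
$$u_i=-\kappa\sum_{j\in\mathcal N_i}(v_i-v_j)-\nabla_{q_i}V-\hat f_i(v_i)-\mu_{i,t}(v_i), \tag{3}$$
where the gain $\kappa\ge1$ is constant; [4] uses $\kappa=1$. Let $g_{i,t}=\mu_{i,t}-\rho_i$ be the model error and $w_i=g_{i,t}(v_i)$ the prediction error. The closed loop is
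$$\dot x=-\bar w,\qquad \dot p=\delta,\qquad \dot\delta=-\kappa\mathcal L\delta-\nabla V-(w-\mathbf 1\otimes\bar w), \tag{4}$$
$$d\mu_{i,t}=\Sigma_i\Phi(v_i)(\sigma dW_i-w_i\,dt),\qquad \dot\Sigma_i=-\Sigma_i\Phi(v_i)\Phi(v_i)^*\Sigma_i . \tag{5}$$
The coefficients are locally Lipschitz. By (2), the unique solution exists as long as the velocities stay bounded.

The *reduced system* consists of $\dot x=-\bar w$ and (5), with all $v_i=x$, $\delta=0$ and $p$ constant. The next two lemmas hold for both systems.

Let $s_j$ be the eigenvalues of $\Gamma_i/\sigma^2$, and put
$$\gamma_i=\sum_j\log(1+s_j),\qquad D_i=\sum_j\frac{s_j}{1+s_j}.$$
Let $\chi$ be the largest of the Hilbert–Schmidt norms of the maps $\Sigma_i\Phi(v_i):\mathbb R^d\to\mathcal X_r$.

**Lemma 1.**

(a) $\int\chi^2dt\le C$, where $C$ depends only on $r,n,K,\sigma$. In case (K2), the corresponding integral for the potentials in $H^2(\Omega_r)$ is at most $Cr^d$, with $C$ independent of $r$.

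(b) For every $y_0\in\mathbb R^d$,
$$D_i\le C+C\int_0^t|v_i-y_0|^4ds,\qquad \gamma_i\le C\log(2+t)+C\int_0^t|v_i-y_0|^4ds .$$

(c) There is a random variable $\Theta_i\ge0$ with $\mathbb P(\Theta_i>u)\le e^{-u}$ such that, until $v_i$ leaves $\Omega_r$,
$$\|\mu_{i,t}\|^2+\int_0^t|g_{i,t}(v_i(s))|^2ds\le C(1+\gamma_i(t)+\Theta_i).$$

*Proof:* (a) Let $\iota$ be either map in (F3). By (5), the squared Hilbert–Schmidt norm of $\iota\Sigma_i\Phi(v_i)$ equals $-\frac{d}{dt}\operatorname{tr}(\iota\Sigma_i\iota^*)$. Integrate, using $\Sigma_i(0)=\sigma^{-2}I$.

(b) The fields whose value and Jacobian vanish at $y_0$ form a subspace of codimension at most $d+d^2$. By (F1), the compression of $\Gamma_i$ to it has trace at most $C\int|v_i-y_0|^4$. By the min–max principle, this bounds the sum of all but the $d+d^2$ largest eigenvalues. Those are at most $Ct$.

(c) This is a continuous-time form of the self-normalized bound [17]. Let $\tilde\rho\in\mathcal H$ agree with $\rho_i$ on $\Omega_r$. Itô's formula gives
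$$\sigma^2\|\mu_{i,t}-\tilde\rho\|^2+\int_0^t|g_{i,t}(v_i(s))|^2ds=\sigma^2\|\tilde\rho\|^2+\sigma^2\gamma_i+2\sigma\!\int_0^t\! w_i\cdot dW_i-\int_0^t\!|w_i|^2ds .$$
The last two terms equal $2\sigma^2$ times the logarithm of a positive local martingale. The maximal inequality concludes the proof. $\square$

The data will concentrate near one velocity, so we expand the models about the running mean. Define
$$m=\frac1t\int_0^tx\,ds,\qquad z=x-m,\qquad B_i=\nabla g_{i,t}(m),\qquad \omega_i=\frac{\sigma W_i(t)}t .$$
Then $\dot m=z/t$, and differentiation shows that
$$J(t):=\int_0^tzz^\top ds=\int_0^t(x(s)-m(t))(x(s)-m(t))^\top ds .$$
Put also
$$\beta=1+\max_i\|\mu_{i,t}\|,\qquad \Delta=\int_0^t|\delta|^2ds,\qquad I_j=\max_i\int_0^t|v_i(s)-m(t)|^jds .$$
The process $e^{-u/2}W(e^u)$ is stationary and ergodic. Together with the law of the iterated logarithm, this gives almost surely
$$\omega=O\Big(\sqrt{\tfrac{\log\log t}{t}}\Big),\qquad \frac1\ell\int_1^t\omega_i\omega_j^\top ds\to\sigma^2\mathbf 1_{i=j}I,\qquad \int_1^ts|\omega|^4ds=O(\ell). \tag{6}$$

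**Lemma 2.** Let $t\ge1$, and suppose that all $v_i\in\Omega_r$ and $p\in\mathcal U$ on $[0,t]$. Then $\|g_{i,t}\|_{C^2(\Omega_r)}\le C\beta$, and
$$w_i=\omega_i+B_i(z+\delta_i)+\xi_i,\qquad |\xi_i|\le C\|g_{i,t}\|_{C^2(\Omega_r)}\Big(|v_i-m|^2+\frac{I_2}t\Big)+\frac{C\beta}t, \tag{7}$$
$$\Big|\Pi\Big[B_iJ+\int_0^t\omega_iz^\top ds-\sigma\int_0^tdW_i\,(z+\delta_i)^\top\Big]\Big|\le C\beta(1+I_3)+C|B_i|\big(\Delta+\sqrt{\Delta\operatorname{tr}J}\big). \tag{8}$$
In the reduced system, (7) also holds for the averaged quantities, with $\|\bar g_t\|_{C^2(\Omega_r)}$ in the remainder.

*Proof:* The first bound follows from (F1). By (2), every $\psi\in\mathcal H$ satisfies
$$\sigma^2\langle\psi,\mu_{i,t}\rangle=\int_0^t\psi(v_i(s))\cdot\big(\sigma dW_i(s)-g_{i,t}(v_i(s))\,ds\big).$$
Take $\psi$ constant or linear on $\Omega_r$, as (F2) allows. Combining the resulting equations gives
$$\sigma W_i(t)-\int_0^tg_{i,t}(v_i)\,ds=O(\beta),\qquad \Pi\int_0^t\big(\sigma dW_i-g_{i,t}(v_i)\,ds\big)(v_i-m(t))^\top=O(\beta).$$
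Expand $g_{i,t}$ to first order at $m(t)$, and note that $\int_0^t(v_i-m(t))ds=p_i(t)-p_i(0)$ is bounded. The first equation then yields (7). For (8), use also the second formula for $J$ and the integration by parts
$$\sigma\int_0^tdW_i(s)\,(m(s)-m(t))^\top=-\int_0^t\omega_iz^\top ds .$$
In the reduced system all inputs coincide, so the equations can be averaged before expanding. $\square$

## IV. Online learning for exact flocking

Let $\mathcal F_\kappa$ be the event that the closed loop exists for all time with $p\in\mathcal U$, and that there are a vector $v_\infty$ and a positively stable matrix $B$, both random, such that:

1. $|e(t)|+\max_i|v_i(t)-v_\infty|=O\big(\sqrt{\log\log t/t}\big)$.
2. $\frac1{\log t}\int_0^t|R^\top e|^2ds\to\sigma^2d(n-1)$, whereas $\int_0^\infty|\dot x|^2dt<\infty$.
3. For every agent, $\mu_{i,t}(v_\infty)\to\rho_i(v_\infty)$ and $\nabla\mu_{i,t}(v_\infty)\to\nabla\rho_i(v_\infty)+B$.

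**Theorem 1.** Let Assumptions 1 and 2 hold. Fix $p(0)\in\mathcal U$, arbitrary initial velocities, and $\epsilon>0$. Suppose that one of the following holds.

(a) The kernel is (K2), and $-\bar\rho=\nabla G$ with $G(y)/|y|^d\to\infty$ as $|y|\to\infty$.

(b) The kernel is (K1), and $\hat f_i(y)=\alpha(y-v_i(0))$ with $\alpha$ sufficiently large.

Then there is $\kappa_0$ such that $\mathbb P(\mathcal F_\kappa)\ge1-\epsilon$ for every $\kappa\ge\kappa_0$. The thresholds for $\alpha$ and $\kappa$ depend on $\epsilon$ and on the problem data, including the $f_i$ and the initial state, and $\kappa_0$ depends on $\alpha$.

**Remark 1.** The agents exchange no data and follow no common reference velocity. Property 2 shows that the exponent $1/2$ for the distance errors is exact. Property 3 shows that no agent's model is consistent: each one adds the same fictitious restoring force $-B(v-v_\infty)$, to first order.

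For the proof, let $\mathcal A$ be the event that in the *reduced* system $x$ is bounded and $\int_0^\infty|\bar w|^2dt<\infty$. We show that $\mathcal A$ is likely, that on $\mathcal A$ the learning error creates a stable equilibrium, and that this equilibrium persists for finite $\kappa$.

In the reduced system, $\Sigma_i=\Sigma$, $\gamma_i=\gamma$ and $D_i=D$ do not depend on $i$. Put $Z=\sigma\bar W$ and $S=\Phi(x)^*\Sigma\Phi(x)\succeq0$. Then
$$d\bar\mu_t=\Sigma\Phi(x)(dZ-\bar w\,dt),\qquad d\bar w=-(\nabla\bar g_t(x)+S)\bar w\,dt+S\,dZ, \tag{9}$$
and $|S|\le C\chi$ while $x\in\Omega_r$.

### A. The net prediction error has finite energy

**Lemma 3.** In case (a), $\mathbb P(\mathcal A)=1$. In case (b), $\mathbb P(\mathcal A)\to1$ as $\alpha\to\infty$.

*Proof:* (a) Write $\bar\mu_t=\nabla h_t$. Then $dh_t=\pi_t(dZ-\bar w\,dt)$, where $\pi_t$ is the potential of $\Sigma\Phi(x)$. For $r>|x(0)|$, let $\tau$ be the smaller of $T$ and the exit time from $\Omega_r$. Since $\dot x=-\nabla(G+h_t)(x)$,
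$$G(x(\tau))+h_\tau(x(\tau))+\int_0^\tau|\bar w|^2dt=G(x(0))+\int_0^\tau\pi_t(x)(dZ-\bar w\,dt).$$
Let $\mathcal D=\mathbb E\int_0^\tau|\bar w|^2dt$, which is finite by (2). By Lemma 1(a), the Itô isometry and Cauchy–Schwarz, both $h_\tau(x(\tau))$ and the last integral have expected absolute value at most $Cr^{d/2}(1+\sqrt{\mathcal D})$. Hence
$$\mathbb E\,G(x(\tau))+\tfrac12\mathcal D\le Cr^d,$$
with $C$ independent of $r$ and $T$. We may assume $G\ge0$. The probability of ever leaving $\Omega_r$ is then at most $Cr^d/\min_{|y|=r}G$, which tends to zero. The same inequality shows that $\int|\bar w|^2dt$ is almost surely finite up to each exit time.

(b) Here $\bar g_t(y)=\alpha(y-x(0))-\bar f(y)+\bar\mu_t(y)$. Let $\tau$ be the first time that the $C^1$ norm of $\bar\mu_t$ on the unit ball about $x(0)$ reaches $\sqrt\alpha$. For large $\alpha$ and $t\le\tau$, the field $-\bar g_t$ points into this ball on its boundary, so $x$ stays inside. There the symmetric part of $\nabla\bar g_t$ is at least $\frac\alpha2I$.

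Itô's formula for $|\bar w|^2$, with (9) and Lemma 1(a), gives $\mathbb E\int_0^\tau|\bar w|^2dt\le C/\alpha$. The first equation of (9) and Doob's inequality then give $\mathbb E\sup_{t\le\tau}\|\bar\mu_t\|_{C^1}^2\le C$ on the ball. These constants do not depend on $\alpha$. Thus $\mathbb P(\tau<\infty)\le C/\alpha$. $\square$

### B. Finite energy forces a stable wrong model

**Lemma 4.** Almost surely on $\mathcal A$, in the reduced system, $\bar B(t)$ converges to a positively stable matrix, $z=O(t^{-0.45})$, and all $B_i(t)$ are bounded.

*Proof:* Fix an integer $r>|x(0)|$, and let $\theta$ be the first time that $|x|$ or $\int_0^t|\bar w|^2ds$ reaches $r$. It suffices to work on $\{\theta=\infty\}$. Constants in pathwise estimates may be random.

In the equation for $\bar\mu_t$, Lemma 1(a) bounds the quadratic variation in $\mathcal X_r$. By Cauchy–Schwarz it also bounds the total variation of the drift. So $\bar g_t$ converges in $C^2(\Omega_r)$, and $\bar w$ is bounded.

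*Step 1: a fictitious truth.* Let $\zeta$ be a centered GP with kernel $K/n$, and put $\tilde g=\zeta-\bar\rho$. Its paths are $C^2$ by (F3). Let $\mathbb Q$ be the law under which, given $\zeta$,
$$dZ=\mathbf 1_{t<\theta}\,\tilde g(x)\,dt+\bar\sigma\,d\tilde W$$
for a standard Brownian motion $\tilde W$. The differences $W_i-\bar W$ remain independent of $(\zeta,Z)$, with their original law.

The path $x$ is adapted to $Z$, so the log-likelihood of $Z$ is quadratic in $\zeta$. By Bayes' formula, for $t<\theta$ the conditional law of $\tilde g$ given the past of $Z$ is Gaussian, with mean $\bar g_t$ and covariance kernel $\bar\sigma^2\Phi(y)^*\Sigma\Phi(y')$. By the innovations theorem [18], $Z-\int_0^{t\wedge\theta}\bar w\,ds$ is a Brownian motion of variance $\bar\sigma^2$ under $\mathbb Q$.

Since $\int_0^\theta|\bar w|^2dt\le r$, Girsanov's theorem shows that the laws of $W$ under $\mathbb P$ and $\mathbb Q$ are equivalent on the whole time axis. Almost sure statements about the reduced system therefore transfer in both directions. Steps 2–4 use $\mathbb Q$.

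*Step 2: convergence of $x$.* Conditional Gaussianity gives
$$\mathbb E_{\mathbb Q}\int_0^\theta|\tilde g(x)-\bar w|^4dt\le C\,\mathbb E_{\mathbb Q}\int_0^\theta|S|^2dt<\infty .$$
Thus $t\mapsto\tilde g(x(t))$ lies in $L^4$. It is Lipschitz, so it tends to zero.

Almost surely every zero of $\tilde g$ in $\Omega_r$ has a hyperbolic Jacobian. Indeed, (F2) lets us write $\tilde g(y)=a_0+Ay+h(y)$ on $\Omega_{r+1}$, where $(a_0,A)$ is a nondegenerate Gaussian vector in $\mathbb R^d\times\mathbb M$, independent of $h$. A zero at $y$ with Jacobian $N$ requires
$$A=N-\nabla h(y),\qquad a_0=-h(y)-Ay .$$
Given $h$, this defines a $C^1$ map $(y,N)\mapsto(a_0,A)$ between spaces of equal dimension. It sends the null set of pairs with $N$ not hyperbolic to a null set.

The zeros in $\Omega_r$ are therefore finite in number. The limit set of $x$ is connected, so $x$ converges to one zero $x_\infty$.

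*Step 3: concentration of the data.* Put
$$\hat I_j=\int_0^t|x-x_\infty|^jds,\qquad E_t=\int_0^t|(\tilde g-\bar g_t)(x(s))|^2ds .$$
Given the past of $Z$, the variable $E_t/\bar\sigma^2$ is a sum of independent squared standard normals with weights $s_j/(1+s_j)\le1$. Hence
$$\mathbb E_{\mathbb Q}\big[\exp\big(E_t/(4\bar\sigma^2)-D/2\big);\,t<\theta\big]\le1 .$$
By Borel–Cantelli and Lemma 1(b), $E_t=O(\log\log t+\hat I_4)$ along powers of two.

The zero $x_\infty$ is nondegenerate, so eventually $|x-x_\infty|\le C|\tilde g(x)|$. Using Lemma 1(b),(c), we obtain along powers of two
$$\hat I_2=O(1+E_t+\gamma)=O(\ell+\hat I_4).$$
Since $\hat I_4=O(1)+o(\hat I_2)$, monotonicity gives $\hat I_2=O(\ell)$ and $\hat I_4=o(\ell)$ for all $t$. Jensen's inequality gives $I_j\le2^j\hat I_j$. Therefore
$$\operatorname{tr}J=I_2=O(\ell),\qquad I_4=o(\ell),\qquad\beta=O(\sqrt\ell),$$
and $E_t=o(\ell)$ along powers of two.

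*Step 4: the limiting Jacobian.* The limit $B=\lim\bar B(t)$ exists, and $z\to0$. The averaged form of (7) reads
$$\bar w=\bar\omega+(B+o(1))z+O(\ell/t). \tag{10}$$
Since $\bar w\in L^2$, we get $\int_1^t|\bar\omega+Bz|^2ds=o(\ell)$. By (6), $BJB^\top/\ell\to\bar\sigma^2I$. So $B$ is invertible, and eventually $J\succeq c\ell I$.

The field $F=\tilde g-\bar g_t$ is bounded in $C^2(\Omega_r)$. Expanding it at $m(t)$ gives, along powers of two,
$$\operatorname{tr}\big(\nabla F(m)\,J\,\nabla F(m)^\top\big)\le2E_t+CI_4=o(\ell).$$
Thus $B=\nabla\tilde g(x_\infty)$, which is hyperbolic. From now on we use $\mathbb P$.

*Step 5: rates.* By (10), $\dot z=-(B+o(1))z+O(t^{-0.45})$. Hence $t^{0.45}z$ solves a linear equation with bounded forcing whose matrix tends to $-B$. Such an equation has an exponential dichotomy [19], so each solution of subexponential growth is bounded. Therefore $z$ and $\bar w$ are $O(t^{-0.45})$, and $I_3=O(1)$.

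The martingale in (8) has quadratic variation $O(\ell)$, so it is $o(\ell)$. By (6) and (8), $\Pi(B_iJ)=O(\ell)$. For $A\in\mathbb M$,
$$\langle A,\Pi(AJ)\rangle=\operatorname{tr}(AJA^\top)\ge\lambda_{\min}(J)|A|^2. \tag{11}$$
It follows that $B_i$ is bounded.

*Step 6: stability.* For a unit vector $u$, the number $u^\top Su$ is the supremum of $(u\cdot\psi(x))^2$ under the constraint $\sigma^2\|\psi\|^2+\int_0^t|\psi(x(s))|^2ds\le1$. For such $\psi$, the time average of $\psi(x(s))$ has norm at most $t^{-1/2}$. It differs from $\psi(x(t))$ by $O(|z|+I_2/t)$. With (10) and $\Gamma_i\preceq CtI$, this gives for large $t$
$$\frac ctI\preceq S\preceq C\Big(\frac1t+|\bar\omega|^2+|\bar w|^2\Big)I .$$
Put $X=\int_1^ts\,\bar w\bar w^\top ds$ and $N=\bar\sigma^2\int_1^tsS^2ds$. By (6), eventually $N\succeq c\ell I$, and $\operatorname{tr}N=O(\ell)+o(\operatorname{tr}X)$.

Apply Itô's formula to $t\bar w\bar w^\top$, using (9). Since $t|S|^2\to0$, the martingale term has quadratic variation $O(\operatorname{tr}X)$, so it is $O(1)+o(\operatorname{tr}X)$. We obtain
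$$BX+XB^\top+t\bar w\bar w^\top=N+O(1)+o(\operatorname{tr}X). \tag{12}$$
As $\bar w\in L^2$, we can restrict to a sequence of times tending to infinity along which $t|\bar w|^2\to0$.

Hyperbolicity provides a symmetric $\Lambda$ with $\Lambda B+B^\top\Lambda\succ0$. Multiplying (12) by $\Lambda$ and taking traces gives $\operatorname{tr}X=O(\ell)$. If $u^*B=\lambda u^*$ with $|u|=1$, then (12) yields
$$2\operatorname{Re}\lambda\;u^*Xu\ge c\ell-o(\ell).$$
Since $X\succeq0$, we conclude that $\operatorname{Re}\lambda>0$. $\square$

### C. Persistence at finite gain

**Lemma 5.** For $p(0)\in\mathcal U$, $\liminf_{\kappa\to\infty}\mathbb P(\mathcal F_\kappa)\ge\mathbb P(\mathcal A)$.

*Proof:* Drive all systems by the same $W$, and fix $\epsilon>0$.

*Step 1: entering a good region.* Choose a compact set $\mathcal K$ of positively stable matrices such that, with probability at least $\mathbb P(\mathcal A)-\epsilon$, the event $\mathcal A$ holds and the limit in Lemma 4 is interior to $\mathcal K$. For $A\in\mathcal K$, let $\Lambda_A\succ0$ solve $\Lambda_AA+A^\top\Lambda_A=2I$. Choose $b\ge1$ and $0<\eta\le1/(2b^3\sqrt d)$ such that $A\in\mathcal K$ and $|A'-A|\le\eta$ imply
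$$\Lambda_AA'+A'^\top\Lambda_A\succeq I,\qquad |A'|\le b,\qquad|A'^{-1}|\le b .$$
By Lemma 4 there are $b_1>10b^3d\sqrt n+1$, $r$ and $T_0\ge200$ with the following property. With probability at least $\mathbb P(\mathcal A)-2\epsilon$, the reduced system has $\sup|x|\le r-2-|\delta(0)|$, its matrix $\bar B(T_0)$ is interior to $\mathcal K$, and for all $t\ge T_0$
$$|z|\le\tfrac12t^{-2/5},\qquad|B_i|\le b_1-1,\qquad|\bar B-\bar B(T_0)|\le\eta/4 .$$

For the full system, set $\tau=T_0$ unless $\bar B(T_0)\in\mathcal K$ and, on $[0,T_0]$, $p\in\mathcal U$ and all $|v_i|\le r-1$. Otherwise let $\tau$ be the first time $t\ge T_0$ at which one of the conditions
$$p\in\mathcal U,\qquad|v_i-m|<t^{-2/5},\qquad|B_i|<b_1,\qquad|\bar B-\bar B(T_0)|<\eta \tag{13}$$
fails. For $T_0\le s\le t<\tau$ we have $|m(t)-m(s)|\le\frac52s^{-2/5}$, so the velocities remain in $\Omega_r$.

Equation (4) implies
$$|\delta(t)|\le e^{-\kappa\lambda_2(t-s)}|\delta(s)|+\int_s^te^{-\kappa\lambda_2(t-u)}(|\nabla V|+|w|)\,du . \tag{14}$$
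While the state stays in a fixed bounded set, this gives $|\delta(t)|\le e^{-\kappa\lambda_2t}|\delta(0)|+C/\kappa$. The equations for $(x,\mu_i,\Sigma_i)$ depend on $\delta$ in a locally Lipschitz way. By localization and the inequalities of Doob and Gronwall, these variables converge in probability to those of the reduced system as $\kappa\to\infty$. The convergence is uniform on bounded time intervals up to the exit of the reduced system from $\Omega_r$. Likewise $p\to p(0)$. Hence, for every fixed $T_1>T_0$,
$$\liminf_{\kappa\to\infty}\mathbb P\big(\tau>T_1,\ |\bar B(T_1)-\bar B(T_0)|\le\eta/2\big)\ge\mathbb P(\mathcal A)-2\epsilon . \tag{15}$$

In Steps 2–4, all estimates concern $\{\tau>T_0\}$ and $T_0\le t<\tau$, and integrals without limits run from $T_0$ to $t$. Constants $c,C$ are deterministic and independent of $\kappa$. The symbol $\Xi$ denotes finite random constants whose laws are tight over all large $\kappa$, and $A\lesssim A'$ means $A\le\Xi A'$. By the Brownian time change, every continuous local martingale started at zero satisfies $|M|\lesssim(1+\langle M\rangle)^{2/3}$.

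*Step 2: pointwise bounds.* By (13), $I_2\le Ct^{1/5}$ and $I_3+I_4\le C$. Lemma 1, (6) and (7) give
$$\beta\lesssim\sqrt\ell,\qquad|\xi|\lesssim t^{-3/4},\qquad|\omega|\lesssim t^{-0.45},\qquad|w|\lesssim t^{-2/5}.$$
On $[0,T_0]$ we have $|w|\lesssim1$. So (14) gives $|\delta(T_0)|+|p(T_0)-p(0)|\lesssim1/\kappa$.

Put $c_1=\lambda_2/(4|\mathcal L|^2)$ and
$$U=V+\tfrac12|\delta|^2+\frac{c_1}\kappa\nabla V\cdot\delta .$$
By (1), $U=(1+O(1/\kappa))(V+\frac12|\delta|^2)$. Its derivative is
$$\dot U=-\kappa\delta^\top\mathcal L\delta-\delta\cdot w+\frac{c_1}\kappa\big(\delta^\top\nabla^2V\delta-\kappa\nabla V\cdot\mathcal L\delta-|\nabla V|^2-\nabla V\cdot w\big).$$
Let $\Lambda=\Lambda_{\bar B(T_0)}$. Young's inequality, (7) and $\dot z=-\bar w-z/t$ give, for large $\kappa$,
$$\dot U\le-c\kappa|\delta|^2-\frac c\kappa U+\frac C\kappa|w|^2, \tag{16}$$
$$\frac d{dt}z^\top\Lambda z\le-\tfrac12|z|^2+C(|\delta|^2+|\omega|^2+|\xi|^2). \tag{17}$$
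Integrating (16) yields
$$U(t)\le U(T_0)e^{-c(t-T_0)/\kappa}+\Xi\max(t,\kappa)^{-4/5}.$$
In particular $|\nabla V|\lesssim(\kappa/t)^{2/5}$. Then (14) gives $|\delta|\lesssim\kappa^{-3/5}t^{-2/5}$. Inserting this in (17), we conclude that
$$V(p(t))\le V(p(0))+\Xi\kappa^{-4/5},\qquad t^{2/5}|v_i-m|\lesssim t^{-0.05}+\kappa^{-3/5}. \tag{18}$$

*Step 3: square-integrable motion.* Define
$$\hat z=z+\bar B^{-1}\bar\omega,\qquad a_i=\omega_i-B_i\bar B^{-1}\bar\omega .$$
Then $\bar a=0$, and (7) becomes
$$w_i=a_i+B_i(\hat z+\delta_i)+\xi_i . \tag{19}$$
We have $d\omega=-\omega\,dt/t+\sigma\,dW/t$. By (5), $B_i$ has drift $\lesssim t^{-1}+\chi|w|$ and diffusion coefficient at most $C\chi$. By Itô's formula, the processes $a$ and $\bar B^{-1}\bar\omega$ therefore have
$$|\text{drift}|\lesssim|\omega|(t^{-1}+\chi|w|+\chi^2)+\chi/t,\qquad|\text{diffusion}|\lesssim\chi|\omega|+1/t .$$
By Lemma 1(a), the integrals of the absolute drift and of the squared diffusion coefficient are $\lesssim1$. Consequently, integrating an adapted process of size $\lesssim1$ against either differential gives a quantity of size $\lesssim1$.

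Now $|\hat z|\lesssim1$, and
$$d\hat z=-\Big(\bar B\hat z+\frac1n\sum_iB_i\delta_i+\bar\xi+\frac zt\Big)dt+d(\bar B^{-1}\bar\omega).$$
Itô's formula for $\hat z^\top\Lambda\hat z$ gives $\int|\hat z|^2\le C\int|\delta|^2+\Xi$. Moreover,
$$d\big(V+\tfrac12|\delta|^2+p\cdot a\big)=-\big(\kappa\delta^\top\mathcal L\delta+\delta\cdot(w-a)\big)dt+p\cdot da .$$
Since $p$ is bounded, (19) gives $\kappa\lambda_2\int|\delta|^2\le C\int(|\delta|^2+|\hat z|^2)+\Xi$. For $\kappa$ above a deterministic threshold, the two inequalities combine to
$$\int\big(|\delta|^2+|\hat z|^2+|\bar w|^2\big)\lesssim1 . \tag{20}$$

*Step 4: the data confirm the wrong Jacobian.* We have $z=\hat z-\bar B^{-1}\bar\omega$ and $|\bar B^{-1}-\bar B(T_0)^{-1}|\le b^2\eta$. By (6) and (20), for every unit vector $u$,
$$\sqrt{u^\top Ju}\ge\bar\sigma\sqrt\ell\,\big(b^{-1}-b^2\eta\sqrt d-o(1)\big)-\Xi ,$$
where the $o(1)$ term does not depend on $\kappa$ or $u$. Together with the corresponding upper bounds, this shows that for $t\ge\Xi$
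$$J\succeq\frac{\bar\sigma^2\ell}{5b^2}I,\qquad\operatorname{tr}J\le2b^2d\bar\sigma^2\ell,\qquad\int|\omega_i|^2\le2dn\bar\sigma^2\ell . \tag{21}$$
Equation (8) now becomes
$$\Big|\Pi\Big[B_iJ+\int\omega_iz^\top ds\Big]\Big|\lesssim\ell^{2/3}. \tag{22}$$
By (11), (21) and Cauchy–Schwarz, for $t\ge\Xi$,
$$|B_i|\le10b^3d\sqrt n+\Xi\ell^{-1/3}. \tag{23}$$

Define an operator $\mathcal J$ on $\mathbb M$ by $\mathcal JA=\Pi(AJ)$. Average (22) over the agents and insert $\bar\omega=\bar B(\hat z-z)$. The term containing $\hat z$ is $\lesssim\sqrt\ell$ by (20). Hence
$$\Big|\mathcal J\bar B-\int\dot{\mathcal J}\bar B\,ds\Big|\lesssim\ell^{2/3}.$$
Thus the present mean Jacobian error is nearly a weighted average of its own past values.

For $t\ge\Xi$, put $\hat B=\mathcal J^{-1}\int\dot{\mathcal J}\bar B\,ds$. By (11) and (21), $|\bar B-\hat B|\lesssim\ell^{-1/3}$, and
$$\Big|\frac{d\hat B}{dt}\Big|=\big|\mathcal J^{-1}\dot{\mathcal J}(\bar B-\hat B)\big|\lesssim\ell^{-4/3}|z|^2 .$$
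Integrating by parts with $\int|z|^2\lesssim\ell$ yields
$$|\bar B(t)-\bar B(T)|\lesssim(\log T)^{-1/3}\qquad\text{for }\Xi\le T\le t<\tau . \tag{24}$$

*Step 5: the region is never left.* By tightness, there is a deterministic number that bounds all the constants $\Xi$ above with probability at least $1-\epsilon$, for every large $\kappa$. Choose $T_1$ large in terms of this number, and then $\kappa$ large.

On the intersection of this event with the event in (15), the estimates (18), (23) and (24) make every condition in (13) hold with a margin on $[T_1,\tau)$. By continuity, $\tau=\infty$ there. Thus $\mathbb P(\tau=\infty)\ge\mathbb P(\mathcal A)-4\epsilon$ for all large $\kappa$.

*Step 6: limit laws.* Fix such a $\kappa$ and work on $\{\tau=\infty\}$. Add (16) and (17), and bound $w$ by (7). For $\kappa$ large, this gives
$$\frac d{dt}(U+z^\top\Lambda z)\le-\frac c\kappa(U+z^\top\Lambda z)+C(|\omega|^2+|\xi|^2).$$
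By (6), $U+|z|^2=O(\log\log t/t)$. Since $\dot m=z/t$, the mean $m$ converges to some $v_\infty$ at rate $\sqrt{\log\log t/t}$. This proves property 1.

By (24), $\bar B$ converges to a matrix $B\in\mathbb M$, which is positively stable by the choice of $\eta$. From (6) and (20),
$$\frac J\ell\to J_\infty=\bar\sigma^2B^{-1}B^{-\top},\qquad\frac1\ell\int\omega_iz^\top ds\to-\bar\sigma^2B^{-\top}=-BJ_\infty .$$
So (22) gives $\Pi((B_i-B)J_\infty)\to0$, and $B_i\to B$ by (11). Property 3 follows, because $w_i\to0$ and $\beta(|v_i-v_\infty|+|m-v_\infty|)\to0$.

Finally, (4), (19) and (20) give $\dot\delta=-(\nabla V+a)+\varphi$ with $\varphi\in L^2$. Therefore
$$d\big[\delta\cdot(\nabla V+a)\big]=\big(-|\nabla V+a|^2+\varphi\cdot(\nabla V+a)+\delta^\top\nabla^2V\delta\big)dt+\delta\cdot da .$$
The bracket on the left is bounded, so Step 3 shows that $\nabla V+a\in L^2$. Also $a_i=\omega_i-\bar\omega+o(|\bar\omega|)$, so (6) gives $\ell^{-1}\int|a|^2\to\sigma^2d(n-1)$. Together with (20), this is property 2. Since $\epsilon$ was arbitrary, the lemma follows. $\square$

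*Proof of Theorem 1:* By Lemma 3, $\mathbb P(\mathcal A)>1-\epsilon$ in case (a), and also in case (b) once $\alpha$ is large. Apply Lemma 5. $\square$

## V. Examples

### A. Self-propelled agents

Let $f_i(v)=(\alpha_i-\beta_i|v|^2)v+F_i$, with unknown scalars $\alpha_i$ and $\beta_i>0$ and unknown constant forces $F_i$. Take $\hat f_i=0$ and kernel (K2). Then $G$ grows like $|v|^4$, so Theorem 1(a) applies in the plane and in space. The controller does not need to know the form of $f_i$.

For other smooth gradient forces with a known polynomial growth bound, the growth condition can be enforced by a speed limiter in $\hat f_i$. The limiter may vanish on any prescribed ball.

### B. Non-gradient forces

The simulations in [4] use forces such as $f(v)=(300\sin(0.2v_y),-200)$, which is not a gradient. Theorem 1(b) covers such forces. Its restoring prior is part of the residual $\rho_i$, and by (F2) the GP can represent this residual exactly on every ball. A consistent learner would therefore cancel the restoring force. Property 3 shows that a restoring force nevertheless remains forever.

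### C. A learner that knows the model class

Suppose the $\rho_i$ are constants and the agents use the constant kernel $K=I_d$, which lies outside Assumption 2. Then
$$g_{i,t}=\frac{\sigma W_i(t)-\sigma^2\rho_i}{\sigma^2+t}\to0,$$
so every model is consistent. However, $x(t)=x(0)-\int_0^t\bar g_s\,ds$ is Gaussian with covariance
$$\bar\sigma^2\int_0^t\log^2\frac{\sigma^2+t}{\sigma^2+u}\,du\;I_d\sim2\bar\sigma^2t\,I_d .$$
The mean velocity is therefore almost surely unbounded, for every $\kappa$. This learner identifies the forces correctly, but it has no slope with which to hold the flock.

## VI. Conclusions

Under the hypotheses of Theorem 1, decentralized GP learning from an unending noisy data stream gives exact flocking with high probability. The agents converge to a common stable Jacobian error, and this error fixes the mean velocity.

The gain threshold is not explicit, and the result is local in the shape. Sampled data and position-dependent forces are not covered. Lemmas 4 and 5 hold for both kernels and every prior mean allowed by Assumption 2. Extending the theorem to kernel (K1) without a restoring prior therefore only requires a proof that $\mathbb P(\mathcal A)=1$, which remains open.
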